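# Network-Independent Almost Global Stability of Grid-Forming Inverters without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-Angle Control (HAC) stabilizes inverter grids under gain conditions that do not involve the network, but it needs a common clock. Oscillator-based laws need no clock. Their large-signal guarantees, however, depend on network connectivity and, when line dynamics are included, on a uniform R/X ratio. This paper removes these requirements with a virtual oscillator whose amplitude gain tunes itself from local signals. We prove convergence to the dispatched operating point from almost every initial condition, on every connected balanced grid of dynamic RL lines and loads, with arbitrary R/X ratios. The setpoints must solve the power flow equations, and their angles must lie in a sector: angles within less than 22.5° of a reference suffice for all R/X ratios. Each inverter must satisfy two inequalities in its own parameters. The inverters are averaged, have LC filters, share the same nominal frequency, and have no modulation or current limits. The proof uses reciprocity to construct port variables in which a lossy, loaded grid is passive in steady state. With exact angle offsets, the operating point is also locally exponentially stable for every amplitude gain. No constant value of that gain gives almost global convergence on all of these grids.

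**Index Terms:** Grid-Forming, Multi-Inverter, Passivity, Reciprocity, Adaptive Control, Synchronization

## I. Introduction

A grid supplied by inverters contains many independently tuned devices, and its topology changes over time. Its interconnection rules should therefore be checkable one inverter at a time. They should also cover large disturbances and should not rely on a communication or timing service.

Miller, Desai, He, Smith and Hug [1] obtain the first two properties from the passivity of HAC [2]. Their controller tracks an angle setpoint $\theta^*(t)=\omega_0t+\theta^\star$, so every inverter needs the absolute time. They identify this as the main obstacle to the method, and ask whether local voltage and current signals can replace it.

Passivity in the usual port variables cannot survive this replacement. A time-invariant inverter that exports power $P>0$ along one sinusoidal trajectory also admits the copy of that trajectory advanced in phase by $\vartheta$. The incremental supply rate between the two is $-|\mathrm e^{j\vartheta}-1|^2P<0$ for all time. The small-signal form of this obstruction is well known [3].

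The principal clock-free scheme with almost global guarantees is dispatchable virtual oscillator control (dVOC) [4]. Its analyses with line dynamics [5], [6] assume a common R/X ratio, and they bound the gains and the loading by the algebraic connectivity of the network. Complex-droop analyses [7], [8] admit different R/X ratios on a static network, again subject to a network eigenvalue condition. Decentralized certificates that include line dynamics are available in the small-signal setting [9], [10]; see [11] for a recent overview. Table I summarizes these results.

**Table I. Stability guarantees for multi-inverter grids**

| Result | Clock-free | Large-signal | Line dynamics | Mixed R/X | Network-independent gains |
|---|---|---|---|---|---|
| HAC [1] | | ✓ | ✓ | ✓ | ✓ |
| dVOC [4] | ✓ | ✓ | | | |
| dVOC [5], [6] | ✓ | ✓ | ✓ | | |
| Complex droop [7], [8] | ✓ | ✓ | | ✓ | |
| Small-signal rules [9], [10] | ✓ | | ✓ | in part | in part |
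| **Theorem III.1** (RL grids, angle sector) | ✓ | ✓ | ✓ | ✓ | ✓ |

This paper proves a result with all five properties, for RL grids whose setpoints solve the power flow equations and lie in an angle sector. To our knowledge it is the first such result. The time-dependent angle setpoint is reduced to the constant offset $\theta^\star$, which enters only as a rotation of a gain by $2\theta^\star$. For a narrower sector, even this offset is unnecessary. The gain conditions do not involve the number of inverters, the topology, the line strengths or the loads.

The proof combines several classical tools. Its key identity joins Tellegen's reciprocity relation [12] to the ground-state substitution used for Schrödinger operators [13]. The linear analysis uses matrix phases [14], and the tuning rule follows the monotone-gain technique of decentralized adaptive control [15]. Global phase agreement through a linear consensus variable is an idea from [4], [16].

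Section II introduces the model, the control law and the new port variables. Section III proves the large-signal and small-signal results and shows why tuning is needed. Section IV gives a design example, and Section V concludes.

## II. Preliminaries

Signals in the $\alpha\beta$ frame are written as complex numbers. A bar denotes conjugation, $H$ the conjugate transpose, and $\langle a,b\rangle=\operatorname{Re}(a^Hb)$. The vector of ones is $\mathbf 1$. For $0\le\alpha<\pi/2$, the set $\mathcal S_\alpha=\{\rho\mathrm e^{j\vartheta}:\rho\ge0,\ |\vartheta|\le\alpha\}$ is a convex cone in which nonzero terms cannot sum to zero.

### A. Inverter and Network Model

Each of the $N$ inverters has the averaged bridge and LC filter of [1]. Inverter $k$ divides its voltage command by the measured DC voltage. We assume that the DC link is strong enough for this command never to saturate. The bridge then produces an internal voltage $u_k$ behind a resistance $r_k>0$, which is the sum of the filter resistance and any virtual resistance:

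$$L_k\dot i_k=-r_ki_k-v_k+u_k. \tag{1}$$

Here $v_k$ is the voltage of the bus that carries the filter capacitor $C_k\ge0$.

The buses are joined into a connected graph by series RL lines. Loads are series RL branches to ground and shunt conductances. Every RL branch has positive resistance and inductance, and the filter capacitors are the only capacitors. With branch currents $\mathbf i$, including (1), and bus voltages $\mathbf v$, the circuit obeys

$$\mathbf L\dot{\mathbf i}=-\mathbf R\mathbf i+D^\top\mathbf v+Bu,\qquad \mathbf C\dot{\mathbf v}=-\mathbf G\mathbf v-D\mathbf i,\qquad i=B^\top\mathbf i. \tag{2}$$

The matrices $\mathbf L,\mathbf R\succ0$ and $\mathbf C,\mathbf G\succeq0$ are diagonal, $D$ is the incidence matrix, and $B$ selects the filter branches. Connectivity makes $D^\top$ injective.

Eliminating the algebraic equations at buses without capacitance gives $\dot x=A_{\rm net}x+B_{\rm net}u$ and $i=C_{\rm net}x$. The matrix $A_{\rm net}$ is Hurwitz. Indeed, by energy balance a non-decaying free mode has $\mathbf i=0$, and hence $\mathbf v=0$. The transfer matrix from $u$ to $i$ is

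$$Y(s)=\begin{bmatrix}B^\top&0\end{bmatrix}\begin{bmatrix}s\mathbf L+\mathbf R&-D^\top\\-D&-(s\mathbf C+\mathbf G)\end{bmatrix}^{-1}\begin{bmatrix}B\\0\end{bmatrix}. \tag{3}$$

It is symmetric, which expresses reciprocity.

The *nodes* are the $N$ internal sources, numbered first, and the buses. A *link* $b=\{n,l\}$ is a line or a filter branch. Its impedance at the nominal frequency $\omega_0$ is $z_b=|z_b|\mathrm e^{j\varphi_b}$, with $0<\varphi_b<\pi/2$.

**Assumption 1.** The operating point is a steady state of (2) at frequency $\omega_0$. It has nonzero node phasors $U_n^\star=|U_n^\star|\mathrm e^{j\theta_n^\star}$ and injected currents $I_n^\star$, which vanish at the buses.

### B. The Control Law

Inverter $k$ is given $|U_k^\star|$ and $K_k=I_k^\star/U_k^\star=(P_k^\star-jQ_k^\star)/|U_k^\star|^2$. It is also given a constant $\hat\theta_k$, which may be $\theta_k^\star$, an estimate of it, or zero. With an angle $\kappa$ common to all inverters and gains $\eta_k,\gamma_k,\tau_k(0)>0$, it runs

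$$
\begin{aligned}
\dot u_k&=j\omega_0u_k+\eta_k\mathrm e^{j(\kappa+2\hat\theta_k)}(K_ku_k-i_k)+\frac{h(q_k)}{\tau_k}u_k,\\
\dot\tau_k&=\gamma_k\frac{q_k\,h(q_k)^2}{\tau_k^2},\qquad q_k=\frac{|u_k|^2}{|U_k^\star|^2},\qquad h(q)=\frac{q(1-q)}{1+q^2}.
\end{aligned}\tag{4}
$$

The law is time-invariant and uses only the inverter's own current. For $\hat\theta_k=0$, constant $\tau_k$ and $h(q)=1-q$, it is dVOC [4]. The ratio $\eta_k/\omega_0$ is the per-unit droop coefficient. The amplitude time constant $\tau_k$ grows while the amplitude loop is active and stops growing at the operating point.

**Assumption 2.** There are $0\le\psi\le\chi$ with $\chi+\psi<\pi/2$ such that, for every link $b=\{n,l\}$ and every inverter $k$,

$$|\kappa-\varphi_b+\theta_n^\star+\theta_l^\star|\le\chi,\qquad 2|\hat\theta_k-\theta_k^\star|\le\psi. \tag{5}$$

Suppose that $|\theta_n^\star|\le\Delta$ at all nodes and that $\kappa=\pi/4$. Then the first inequality holds with $\chi=\pi/4+2\Delta$, whatever the R/X ratios. Assumption 2 therefore holds in each of these cases:

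- $\hat\theta_k=\theta_k^\star$ and $\Delta<22.5^\circ$;
- $\hat\theta_k=0$ and $\Delta<11.25^\circ$.

### C. Passivity through Reciprocity

For a steady state with node phasors $U_n$ and injections $I_n$, define the port variables

$$w_n=U_n/U_n^\star,\qquad \xi_n=U_n^\star I_n-I_n^\star U_n. \tag{6}$$

The variable $\xi$ vanishes on every rotated or scaled copy of the operating point, which avoids the obstruction of Section I. Let $T=\operatorname{diag}(U_1^\star,\dots,U_N^\star)$ and $K=\operatorname{diag}(K_k)$. At the inverters, $\mathrm e^{j\kappa}\xi=\mathcal Lw$, where

$$\mathcal L=\mathrm e^{j\kappa}\,T\,(Y(j\omega_0)-K)\,T .$$

**Lemma II.1.** Under Assumptions 1 and 2, $\mathcal L$ is symmetric and $\mathcal L\mathbf 1=0$. Moreover, $w^H\mathcal Lw\in\mathcal S_\chi$ for all $w\in\mathbb C^N$, and this form vanishes only when $w$ is a multiple of $\mathbf 1$.

*Proof.* The first two claims follow from (3) and Assumption 1. Let $\mathbf Y$ be the admittance matrix over all nodes at $\omega_0$. Substituting $I=\mathbf YU$ and $I^\star=\mathbf YU^\star$ in (6) gives

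$$\xi_n=\sum_l\mathbf Y_{nl}U_n^\star U_l^\star(w_l-w_n)=\sum_{b=\{n,l\}}\frac{U_n^\star U_l^\star}{z_b}(w_n-w_l). \tag{7}$$

The diagonal of $\mathbf Y$ has cancelled, and with it every load and capacitor.

Given $w\in\mathbb C^N$, extend it to the buses through the steady state driven by $Tw$. The buses have no injection, so $\xi_n=0$ there. Multiplying (7) by $\mathrm e^{j\kappa}\bar w_n$ and summing over all nodes gives

$$w^H\mathcal Lw=\sum_{b=\{n,l\}}\frac{\mathrm e^{j\kappa}U_n^\star U_l^\star}{z_b}\,|w_n-w_l|^2 .$$

By (5), each weight is a nonzero element of $\mathcal S_\chi$. Connectivity completes the proof. ∎

The steady-state grid is thus incrementally passive from $w$ to $\mathrm e^{j\kappa}\xi$, however weak or heavily loaded its lines are. The weights contain *sums* of angles, which is the reason for the term $2\hat\theta_k$ in (4).

We also use two standard facts about smooth vector fields. Call a $d$-dimensional manifold of equilibria *normally stable* if, at each of its points, the Jacobian has a zero eigenvalue of algebraic multiplicity $d$ and all other eigenvalues have negative real part.

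- **(F1)** Each point of such a manifold is Lyapunov stable, and solutions starting near it converge exponentially to a point of the manifold [17].
- **(F2)** If the manifold is compact, it persists as an attracting invariant manifold under a small perturbation $\epsilon f_1$. The vector field on it is $\epsilon\Pi f_1+O(\epsilon^2)$ in $C^1$, where $\Pi$ projects onto the tangent space along the stable subspace [18].

## III. Network-Independent Stability without a Clock

### A. Large-Signal Stability

**Theorem III.1.** Let Assumptions 1 and 2 hold, and let every inverter satisfy

$$8\omega_0C_k\Big(r_k^2+\tfrac94\omega_0^2L_k^2\Big)\le r_k,\qquad \eta_k<\tfrac12\,\omega_0r_k\cos(\chi+\psi). \tag{8}$$

Then every solution of (2), (4) is bounded, and each $\tau_k$ has a finite limit. For Lebesgue-almost every initial state $(u,x,\tau)$, there is a real function $\vartheta(t)$ with $\dot\vartheta\to0$ such that

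$$u_k(t)-U_k^\star\mathrm e^{j(\omega_0t+\vartheta(t))}\to0\qquad\text{for all }k.$$

All other voltages and currents converge to their operating values with the same common phase.

The proof needs two lemmas. The first bounds the dynamics of the whole grid by local data. Let $r=\operatorname{diag}(r_k)$ and

$$Q(s)=\frac{Y(j\omega_0+s)-Y(j\omega_0)}{s}.$$

**Lemma III.2.** If the first inequality in (8) holds, then $\|r^{1/2}Q(s)r^{1/2}\|\le2/\omega_0$ for $\operatorname{Re}s\ge0$.

*Proof.* Put $\hat Y=r^{1/2}Yr^{1/2}$. Drive (2) at frequency $\omega$ with the phasor $u=r^{1/2}a$, where $\|a\|=1$, and let $y=r^{1/2}i=\hat Y(j\omega)a$. With $W_L=\mathbf i^H\mathbf L\mathbf i$ and $W_C=\mathbf v^H\mathbf C\mathbf v$, equation (2) gives

$$y^Ha=\mathbf i^H\mathbf R\mathbf i+\mathbf v^H\mathbf G\mathbf v+j\omega(W_L-W_C).$$

The real part is at least $\|y\|^2$, so $\|\hat Y(j\omega)-\frac12I\|\le\frac12$. It follows that $\|y\|\le1$, that $\omega(W_L-W_C)\le\frac12$, and that $\|\hat Y(j\omega)-\hat Y(j\omega_0)\|\le1$.

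Now let $|\omega-\omega_0|\le\omega_0/2$. By (1),

$$|v_k|\le\frac{|r_k+j\omega L_k|}{\sqrt{r_k}}\,(|a_k|+|y_k|).$$

The first inequality in (8) then gives $W_C\le1/(2\omega_0)$. Hence

$$W_L+W_C\le2W_C+\frac1{2\omega}\le\frac2{\omega_0}.$$

Take two unit inputs $a_1,a_2$ with responses $(\mathbf i_1,\mathbf v_1)$ and $(\mathbf i_2,\mathbf v_2)$. Differentiating (3) and using its symmetry gives

$$a_2^\top\hat Y'(j\omega)a_1=-\mathbf i_2^\top\mathbf L\mathbf i_1+\mathbf v_2^\top\mathbf C\mathbf v_1 .$$

By the Cauchy–Schwarz inequality, $\|\hat Y'(j\omega)\|\le2/\omega_0$ in this band.

Therefore $\|\hat Y(j\omega)-\hat Y(j\omega_0)\|\le2|\omega-\omega_0|/\omega_0$. Inside the band this follows by integration, and outside it from the bound $1$. Since $Q$ is stable and proper, the maximum principle extends the estimate to the right half-plane. ∎

**Lemma III.3.** Let $\mathcal M(s)$ be analytic on $\operatorname{Re}s\ge0$, with $y^H\mathcal M(s)y\in\mathcal S_\beta\setminus\{0\}$ for all $y\ne0$. Let $\mathcal L$ be symmetric, with $y^H\mathcal Ly\in\mathcal S_\chi$ for all $y$. Suppose that $\mathcal L\mathbf q=0$ for a real vector $\mathbf q\ne0$, and that $y^H\mathcal Ly$ vanishes only on multiples of $\mathbf q$.

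If $\beta+\chi<\pi/2$, then the only zero of $\det(s\mathcal M(s)+\mathcal L)$ in $\operatorname{Re}s\ge0$ is a simple zero at $s=0$. The residue of $(s\mathcal M(s)+\mathcal L)^{-1}$ there is $\mathbf q\mathbf q^\top/(\mathbf q^\top\mathcal M(0)\mathbf q)$.

*Proof.* If $(s\mathcal M(s)+\mathcal L)y=0$ with $\operatorname{Re}s\ge0$ and $y\ne0$, then

$$-s=\frac{y^H\mathcal Ly}{y^H\mathcal M(s)y}\in\mathcal S_{\beta+\chi}.$$

This forces $s=0$. The kernel of $\mathcal L$ is spanned by $\mathbf q$, so $\operatorname{adj}\mathcal L=a\,\mathbf q\mathbf q^\top$ with $a\ne0$. The derivative of the determinant at zero is $a\,\mathbf q^\top\mathcal M(0)\mathbf q\ne0$. Cramer's rule gives the residue. ∎

*Proof of Theorem III.1.*

**Step 1: the linear part.** Introduce

$$w_k=\frac{u_k\mathrm e^{-j\omega_0t}}{U_k^\star},\qquad m_k=\frac{(U_k^\star)^2\mathrm e^{-2j\hat\theta_k}}{\eta_k},\qquad \phi(w)=h(|w|^2)w,\qquad p_k=\frac{\phi(w_k)}{\tau_k}.$$

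With $M=\operatorname{diag}(m_k)$, the law (4) becomes

$$M\dot w=-\mathrm e^{j\kappa}T\big(i\,\mathrm e^{-j\omega_0t}-KTw\big)+Mp,\qquad\dot\tau_k=\gamma_k|p_k|^2. \tag{9}$$

The state $\zeta=(w,x\mathrm e^{-j\omega_0t})$ satisfies $\dot\zeta=\mathcal A\zeta+\mathcal Bp$ with constant complex matrices. The transfer matrix from $p$ to $w$ is $(s\mathcal M(s)+\mathcal L)^{-1}M$, where

$$\mathcal M(s)=M+\mathrm e^{j\kappa}TQ(s)T .$$

Set $\varrho=\max_k2\eta_k/(\omega_0r_k)$, so that $\varrho<\cos(\chi+\psi)$ by (8). For $\operatorname{Re}s\ge0$, Lemma III.2 gives

$$y^H\mathcal M(s)y=\sum_k|m_k||y_k|^2\big(\mathrm e^{j\arg m_k}+\varepsilon\big)\quad\text{for some }\varepsilon\in\mathbb C\text{ with }|\varepsilon|\le\varrho.$$

Since $|\arg m_k|\le\psi$, this number lies in $\mathcal S_\beta\setminus\{0\}$ for $y\ne0$, where $\beta=\psi+\arcsin\varrho<\pi/2-\chi$.

By Lemma II.1, Lemma III.3 applies with $\mathbf q=\mathbf 1$. A Schur complement gives

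$$\det(sI-\mathcal A)=\det\big((s+j\omega_0)I-A_{\rm net}\big)\,\frac{\det(s\mathcal M(s)+\mathcal L)}{\det M}.$$

Hence $\mathcal A$ has a simple zero eigenvalue, and its other eigenvalues have negative real part. The null vector is the operating point $\zeta^\star=(\mathbf 1,x^\star)$.

Write $\zeta=c\,\zeta^\star+\delta$, with $c\in\mathbb C$ and $\delta$ in the stable subspace. Then $|w_k-c|\le\|\delta\|$, and the residue in Lemma III.3 gives

$$\dot c=\sum_k\pi_kp_k,\qquad\pi_k=\frac{m_k}{\mathbf 1^\top\mathcal M(0)\mathbf 1},\qquad\dot\delta=\mathcal A_s\delta+\mathcal B_sp, \tag{10}$$

with $\mathcal A_s$ Hurwitz. Finally, $|\arg\pi_k|\le\psi+\beta\le\chi+\beta<\pi/2$. Thus $\operatorname{Re}\pi_k>0$ for every $k$.

**Step 2: a Lyapunov function.** Let $W(c)=\frac12\int_{|c|^2}^1h(q)\,dq$. This function is nonnegative and radially unbounded, and its gradient is $-\phi(c)$. The map $\phi$ is globally Lipschitz, because $h(q)$ and $qh'(q)$ are bounded.

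Writing $\phi(c)=\tau_kp_k-(\phi(w_k)-\phi(c))$ in (10) gives

$$\dot W=-\sum_k\langle\phi(c),\pi_kp_k\rangle\le-\sum_k(\operatorname{Re}\pi_k)\,\tau_k|p_k|^2+\Gamma_1\|\delta\|\|p\|$$

for a constant $\Gamma_1$. Choose $P\succ0$ on the stable subspace with $\mathcal A_s^HP+P\mathcal A_s=-I$. Then

$$\tfrac{d}{dt}\,\delta^HP\delta\le-\|\delta\|^2+\Gamma_2\|\delta\|\|p\|$$

for a constant $\Gamma_2$. Define

$$V_0=W(c)+\delta^HP\delta,\qquad \tau^\star=\frac{1+(\Gamma_1+\Gamma_2)^2/2}{\min_k\operatorname{Re}\pi_k}.$$

Young's inequality yields

$$\dot V_0\le-\tfrac12\|\delta\|^2-\|p\|^2-\sum_k(\operatorname{Re}\pi_k)(\tau_k-\tau^\star)|p_k|^2. \tag{11}$$

The number $\tau^\star$ depends on the network, but no inverter needs to know it. By (9) and (11), the function

$$V=V_0+\sum_k\frac{\operatorname{Re}\pi_k}{2\gamma_k}(\tau_k-\tau^\star)^2\qquad\text{satisfies}\qquad\dot V\le-\tfrac12\|\delta\|^2-\|p\|^2 .$$

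All solutions are therefore bounded, and each nondecreasing $\tau_k$ converges.

By LaSalle's principle, the limit set lies in $\{\delta=0,\ \phi(c)=0\}$. The limit set is connected, so either $|c|\to1$ or $\zeta\to0$. In the first case the theorem holds with $\vartheta=\arg c$, since $\dot c\to0$.

**Step 3: convergence to zero occurs on a null set.** Fix an integer $n\ge1$, and put $\nu=(\delta^HP\delta)^{1/2}$ and $\rho=|c|+\nu$. Consider the region

$$\Omega=\{\rho\le\epsilon,\ \tau\in[1/n,n]^N\},\qquad\epsilon\le1 .$$

Constants below may depend on $n$, but not on $\epsilon$. Near zero, $\phi(w)=|w|^2w+O(|w|^5)$ and $D\phi(w)=O(|w|^2)$. By (10), there are $a,\lambda,\Gamma>0$ such that, in $\Omega$,

$$\dot\nu\le-\lambda\nu+\Gamma\rho^3\quad(\nu>0),\qquad\frac{d|c|}{dt}\ge a|c|^3-\Gamma\big(\rho^2\nu+|c|^5\big)\quad(c\ne0). \tag{12}$$

Fix $\alpha\in(0,1]$ with $8\Gamma\alpha\le a$, and consider the cone $\{c\ne0,\ \nu\le\alpha|c|\}$. For small $\epsilon$, (12) shows that $|c|$ increases strictly in this cone. On its boundary,

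$$\dot\nu\le-\lambda\alpha|c|+8\Gamma|c|^3<0 .$$

A solution that enters the cone and remains in $\Omega$ therefore stays in the cone and cannot tend to zero.

Let $\mathcal Z_n$ be the set of states whose solutions remain in $\Omega$ and satisfy $\zeta\to0$. Such solutions avoid the cone, so $|c|\le\nu/\alpha$. For small $\epsilon$, (12) then gives $\dot\nu\le-\lambda\nu/2$. Hence

$$\rho(t)\le(1+1/\alpha)\,\epsilon\,\mathrm e^{-\lambda t/2}.$$

Take two solutions starting in $\mathcal Z_n$, and let $d=(d_c,d_\delta,d_\tau)$ be their difference. The derivatives of $p_k$ and $|p_k|^2$ with respect to $(c,\delta,\tau)$ are $O(\rho^2)$. Therefore

$$\dot d=\operatorname{diag}(0,\mathcal A_s,0)\,d+g,\qquad\|g(t)\|\le\Gamma'\epsilon^2\mathrm e^{-\lambda t}\|d(t)\| .$$

The linear part has a bounded exponential, so Grönwall's inequality gives $\|d(t)\|\le\Gamma''\|d(0)\|$. Since $d_c(t)\to0$,

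$$|d_c(0)|\le\int_0^\infty\|g\|\,dt\le\frac{\Gamma'\Gamma''\epsilon^2}{\lambda}\|d(0)\|\le\tfrac12\|d(0)\|$$

for small $\epsilon$. On $\mathcal Z_n$, the coordinate $c$ is thus a Lipschitz function of $(\delta,\tau)$. It follows that $\mathcal Z_n$ has measure zero.

Every solution with $\zeta\to0$ lies in some $\mathcal Z_n$ at some integer time. The time-$t$ maps are diffeomorphisms onto their images. The corresponding initial states are therefore contained in a countable union of null sets. ∎

The proof also gives a constant-gain result for dVOC with mixed R/X ratios and line dynamics.

**Corollary III.4.** Under the hypotheses of Theorem III.1, replace $h$ by $(1-q)/(1+q)$ and hold the $\tau_k$ constant. There is a network-dependent $\tau^\star$ such that, if all $\tau_k\ge\tau^\star$, the convergence in Theorem III.1 holds for almost every $(u(0),x(0))$.

*Proof.* Steps 1 and 2 apply to this $h$, and (11) gives $\dot V_0\le-\frac12\|\delta\|^2-\|p\|^2$. Near $\zeta=0$, the right side is bounded above by a negative definite quadratic form. The quadratic part of $V_0$ there is $-\frac12|c|^2+\delta^HP\delta$, which is indefinite. By the inertia theorem, the origin is hyperbolic and unstable. Its stable set is therefore null. ∎

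For $\hat\theta_k=0$, this controller is dVOC with a saturated amplitude error.

**Remark 1.** The first inequality in (8) limits the size of the filter capacitor. The second limits the droop coefficient by the inverter's own series resistance. Any inverter satisfying both can join any grid of Section II-A, provided that the new setpoints satisfy Assumptions 1 and 2.

**Remark 2.** The location and size of the capacitors matter only in Lemma III.2. With shunt capacitors at arbitrary buses, all results of this subsection hold if (8) is replaced by $\eta_k\Theta<r_k\cos(\chi+\psi)$. Here $\Theta=\|r^{1/2}Qr^{1/2}\|_{\mathcal H_\infty}$, which is finite but may depend on the network.

### B. Small-Signal Stability

With exact angle offsets, the same conditions give local stability for every amplitude gain, including those reached by the tuning rule.

**Theorem III.5.** Let the hypotheses of Theorem III.1 hold with $\psi=0$.

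1. For any constant $\tau_k>0$, the operating orbit is locally exponentially stable.
2. Under (4), every state $(\mathrm e^{j\vartheta}\zeta^\star,\tau)$ is Lyapunov stable. Almost every solution converges exponentially to such a state, so $\vartheta$ in Theorem III.1 can be taken constant.

*Proof.* By rotational symmetry it suffices to linearize at $\zeta^\star$. Since $h'(1)=-1/2$,

$$\phi(1+\tilde w)=-\tfrac12(\tilde w+\bar{\tilde w})+O(|\tilde w|^2).$$

Because $\psi=0$, each $m_k$ is positive, and so $\Lambda=\operatorname{diag}(m_k/(2\tau_k))\succ0$. Treat $\tilde w$ and its conjugate as independent variables. Apart from Hurwitz factors, the characteristic function is $\det(s\mathcal M_2(s)+\mathcal L_2)$, where

$$\mathcal M_2(s)=\begin{bmatrix}\mathcal M(s)&0\\0&\overline{\mathcal M(\bar s)}\end{bmatrix},\qquad\mathcal L_2=\begin{bmatrix}\mathcal L+\Lambda&\Lambda\\\Lambda&\bar{\mathcal L}+\Lambda\end{bmatrix}. \tag{13}$$

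The sectors are invariant under conjugation, so $\mathcal M_2$ satisfies the hypothesis of Lemma III.3. The quadratic form of $\mathcal L_2$ is

$$y_1^H\mathcal Ly_1+y_2^H\bar{\mathcal L}y_2+(y_1+y_2)^H\Lambda(y_1+y_2).$$

It lies in $\mathcal S_\chi$ and vanishes only on multiples of $\mathbf q=(\mathbf 1,-\mathbf 1)$, which is a null vector of $\mathcal L_2$. Lemma III.3 shows that the circle $\{\mathrm e^{j\vartheta}\zeta^\star\}$ is normally stable. Fact (F1) proves the first claim.

On this circle $\partial p/\partial\tau=0$, and $\dot\tau$ vanishes to second order. Tuning therefore adds $N$ zero eigenvalues and $N$ dimensions of equilibria. The enlarged manifold is again normally stable. By Theorem III.1, almost every solution has a limit point on it, and (F1) proves the second claim. ∎

**Remark 3.** With the $\tau_k$ frozen, the orbit is an exponentially stable equilibrium modulo rotation. Sufficiently small errors in loads, setpoints or oscillator frequencies thus leave a nearby stable synchronous orbit. With tuning active, a persistent error can keep $\tau_k$ growing. Theorem III.1 makes no claim in that case.

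### C. Why the Amplitude Gain Must Be Tuned

Weakly coupled rings of oscillators are known to have stable twisted states [19]. These rule out every constant amplitude gain in (4).

**Proposition III.6.** Join five identical unloaded inverters, with $C_k>0$, in a ring of identical lines whose resistance and inductance are proportional to $1/\epsilon$. Choose the operating point at which the lines carry no current, and let the hypotheses of Theorem III.5 hold. These hypotheses do not depend on $\epsilon$.

For every constant $\tau_k=\tau>0$ and all sufficiently small $\epsilon$, an open set of initial states fails to converge to the operating orbit.

*Proof.* Write the line impedance as $z/\epsilon$, and divide the line currents by $\epsilon$. At $\epsilon=0$, five isolated inverters drive five stable line equations. By Theorem III.5 with $N=1$, this system has a normally stable torus of equilibria with phases $\vartheta_1,\dots,\vartheta_5$.

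Let $U^\star$ be the common bus phasor. By (7), the values $\xi_n$ sum to zero over the nodes of an isolated inverter. A steady current $J$ drawn from its bus therefore adds $U^\star J$ to $\xi_k$. In the frame of inverter $k$, the two adjacent lines thus add to $\mathrm e^{j\kappa}\xi_k$ the term

$$f_k=\epsilon g\sum_{l=k\pm1}\big(1-\mathrm e^{j(\vartheta_l-\vartheta_k)}\big),\qquad g=\mathrm e^{j\kappa}(U^\star)^2/z .$$

By (5), $\operatorname{Re}g>0$. Fact (F2) and the residue in Lemma III.3, applied to (13) for one inverter, give

$$\dot\vartheta_k=-\frac{\operatorname{Im}f_k}{\operatorname{Re}\mathcal M(0)}+O(\epsilon^2).$$

To first order, $\vartheta_k=2\pi k/5$ is an equilibrium of the phase differences. Its Jacobian is circulant. The eigenvalues transverse to the common rotation have real parts

$$-\frac{2\epsilon\operatorname{Re}g}{\operatorname{Re}\mathcal M(0)}\cos\frac{2\pi}5\,\Big(1-\cos\frac{2\pi m}5\Big)<0,\qquad m=1,\dots,4 .$$

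This hyperbolic sink persists for small $\epsilon$, and its basin is open. ∎

With tuning active, Theorem III.1 applies to the same rings for every $\epsilon>0$.

## IV. Design Example

We evaluate the conditions for the filter used in [1], which has $\omega_0L_k=\omega_0C_k=0.05$ p.u. This section is a hand calculation; no simulation is reported.

Choose $\kappa=45^\circ$ and a total series resistance of $r_k=0.1$ p.u. The first inequality in (8) reads $0.00625\le0.1$. Table II lists the droop coefficients allowed by the second.

**Table II. Admissible droop for arbitrary R/X ratios**

| Angle offsets | Operating angles | $\chi$ | $\psi$ | Sufficient value of $\eta_k/\omega_0$ |
|---|---|---|---|---|
| $\hat\theta_k=\theta_k^\star$ | within $\pm5^\circ$ | $55^\circ$ | $0$ | up to 2.8% |
| $\hat\theta_k=\theta_k^\star$ | within $\pm10^\circ$ | $65^\circ$ | $0$ | up to 2.1% |
| $\hat\theta_k=\theta_k^\star$ | within $\pm15^\circ$ | $75^\circ$ | $0$ | up to 1.2% |
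| $\hat\theta_k=0$ | within $\pm5^\circ$ | $55^\circ$ | $10^\circ$ | up to 2.1% |

These values are in the range of ordinary droop settings. They apply to any number of inverters, on radial or meshed grids that mix resistive cables with inductive lines. The parameters $\gamma_k$ and $\tau_k(0)$ may be any positive numbers.

## V. Conclusion

This paper showed that a common clock is not needed for a network-independent large-signal guarantee. On balanced RL grids with consistent setpoints in an angle sector, the local law (4) converges almost globally under the two local inequalities (8). Reciprocity removes the loads and the line strengths from the stability condition. Self-tuning removes the remaining dependence on connectivity, which no constant gain in this law can do.

Unlike [1], the analysis does not treat the DC link as a dynamic port, and it restricts the operating angles. It also omits current limits and gives no network-independent convergence rate. The main remaining question is how much of the global guarantee survives persistent setpoint or frequency errors.

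## References

[1] J. Miller, M. A. Desai, X. He, R. S. Smith, and G. Hug, "Network-independent incremental passivity conditions for grid-forming inverter control," arXiv:2506.14469, 2025.

[2] A. Tayyebi, A. Anta, and F. Dörfler, "Grid-forming hybrid angle control and almost global stability of the DC–AC power converter," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] D. Cifelli and A. Anta, "Decentralized small gain and phase stability conditions for grid-forming converters: Limitations and extensions," arXiv:2510.20544, 2025.

[4] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

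[6] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] X. He and F. Dörfler, "Passivity and decentralized stability conditions for grid-forming converters," *IEEE Trans. Power Syst.*, vol. 39, 2024.

[8] X. He, V. Häberle, and F. Dörfler, "Complex-frequency synchronization of converter-based power systems," *IEEE Trans. Control Netw. Syst.*, 2025.

[9] P. Vorobev, S. Chevalier, and K. Turitsyn, "Decentralized stability rules for microgrids," in *Proc. Amer. Control Conf.*, 2019.

[10] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[11] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

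[12] P. Penfield, R. Spence, and S. Duinker, *Tellegen's Theorem and Electrical Networks*. MIT Press, 1970.

[13] R. L. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," *J. Funct. Anal.*, vol. 255, 2008.

[14] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, 2020.

[15] P. A. Ioannou, "Decentralized adaptive control of interconnected systems," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[16] L. Scardovi, A. Sarlette, and R. Sepulchre, "Synchronization and balancing on the N-torus," *Syst. Control Lett.*, vol. 56, 2007.

[17] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," *J. Differential Equations*, vol. 246, 2009.

[18] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

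[19] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.
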